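# A Short Convergence Proof for a Global Optimization Algorithm for Generalized Linear Fractional Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short, self-contained proof is given of the convergence theorem for the branch and bound algorithm of Zhang, Li and Liu for sums of linear ratios. One identity yields both the validity and the accuracy of the relaxations, and one induction handles all deletion rules. The proof applies to the unchanged algorithm when numerators are nonnegative and denominators positive on the initial rectangle, a condition that the original derivation also uses. An example shows that the theorem can fail if these signs are known only on the feasible set. After three interval bounds are truncated, the same proof covers that case too. For a fixed problem in $n$ variables and a tolerance $\epsilon>0$, it also gives termination in $O(1+\epsilon^{-n/2})$ iterations.**

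***Index Terms*—Generalized linear fractional programming; Branch and bound; Linear relaxation; Pruning technique; Convergence.**

## I. Introduction

This paper concerns the generalized linear fractional programming problem

$$\text{GLFP}\quad\begin{cases} v=\min & \Phi(x)=\sum\limits_{i=1}^{p}\delta_i\dfrac{n_i(x)}{d_i(x)}\\ \quad\ \ \text{s.t.} & x\in D=\{x\in R^n\mid Ax\le b\}.\end{cases}$$

Here the $\delta_i$ are real, $D$ is bounded and has nonempty interior, and the affine functions $n_i(x)=\sum_j c_{ij}x_j+c_{i0}$ and $d_i(x)=\sum_j e_{ij}x_j+e_{i0}$ satisfy $n_i\ge0$ and $d_i>0$ on $D$. Zero rows of $A=(a_{ij})$ are redundant and are removed beforehand. These assumptions hold throughout.

Several branch and bound methods are available for such problems. Jiao, Feng, Shen and Guo [2] combined linearization with pruning, and Jiao and Shang [3] branched in an image space. Zhang, Li and Liu [1] combined a relaxation that needs no extra variables with two pruning techniques. Their main result [1, Theorem 4] says that the algorithm either stops with an $\epsilon$-optimal point or produces an infinite sequence whose accumulation points are globally optimal.

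We know of no other published proof for this algorithm, but two general methods are close. The theory of Horst and Tuy [4] passes to the limit along nested partition sets. The quantitative approach of Schöbel and Scholz [5] bounds the gap on a rectangle by a power of its diameter; see also Dym [6]. Either method takes as input the validity of the bounds, their accuracy and the safety of the deletions, and these facts occupy most of the argument in [1]. Our count of bisections and our closing chain of inequalities are standard arguments of the quantitative kind. The simplification lies in the input.

1. The relaxations are derived in [1] in two stages, from product inequalities of McCormick type [7] and from tangent and secant bounds. The errors of both stages are then estimated for each sign of $\delta_i$. Here the single identity (3) replaces all of this, and no auxiliary function has to be maximized.
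2. The four pruning cases, the feasibility test and deletion by bound are handled together, by following one interior point of $D$. The feasibility test of [1] can discard rectangles that touch the boundary of $D$, so the usual argument that a minimizer is never lost does not apply directly.
3. No general convergence theorem is invoked. An iteration bound, which [1] does not give, follows from the same inequalities as convergence.

One point in the statement needs care. Let $H^0$ be the smallest rectangle containing $D$. The derivation of inequalities (2)–(6) in [1] uses the condition

$$n_i\ge0\ \text{ and }\ d_i>0\ \text{ on }H^0,\qquad i=1,\dots,p. \tag{S}$$

This does not follow from the assumptions on $D$, and without it the theorem as printed is false (Example 1). We therefore truncate three interval bounds. Under (S) the truncation does nothing, and we prove the theorem for the algorithm of [1] itself. With the truncation, we prove it for every instance of GLFP.

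Section II treats the relaxation and Section III the pruning. Section IV states the algorithm and proves its convergence. Section V contains the example.

## II. Linear relaxation programming (LRP) problem

If (S) holds, put $\mu=\min_i\min_{H^0}d_i$. Otherwise put $\mu=\min_i\min_D d_i$. In both cases $0<\mu\le d_i$ on $D$.

For a possibly degenerate rectangle $H=\{x\mid l\le x\le u\}\subseteq H^0$, let $w(H)=\max_j(u_j-l_j)$ and

$$\underline\xi_i=\max\{0,\min_H n_i\},\qquad \underline\eta_i=\max\{\mu,\min_H d_i\},\qquad \overline\eta_i=\max\{\mu,\max_H d_i\}. \tag{1}$$

The comparisons with $0$ and $\mu$ are the truncation mentioned above.

For $q,r,s>0$, define the affine function

$$L_i(x;q,r,s)=\frac{n_i(x)-\underline\xi_i}{s}+\underline\xi_i\,\frac{q+r-d_i(x)}{qr}.$$

With $g_i=\sqrt{\underline\eta_i\overline\eta_i}$, the two estimators in [1, (5) and (6)] are

$$L_i^-(x)=L_i(x;g_i,g_i,\overline\eta_i),\qquad L_i^+(x)=L_i(x;\underline\eta_i,\overline\eta_i,\underline\eta_i).$$

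Put

$$\Phi_H^l=\sum_{\delta_i>0}\delta_iL_i^-+\sum_{\delta_i<0}\delta_iL_i^+,\qquad \Phi_H^u=\sum_{\delta_i>0}\delta_iL_i^++\sum_{\delta_i<0}\delta_iL_i^-. \tag{2}$$

Problem LRP on $H$ is the linear program

$$LB(H)=\min\{\Phi_H^l(x)\mid x\in H\cap D\}.$$

We write $x(H)$ for the computed minimizer, and set $LB(H)=+\infty$ if $H\cap D=\emptyset$.

Finally, let $M$ be a common upper bound for all the numbers $\sum_j|c_{ij}|$, $\sum_j|e_{ij}|$ and $\max_D n_i$, and put

$$C=\left(\frac{M^2}{\mu^2}+\frac{M^3}{\mu^3}\right)\sum_{i=1}^p|\delta_i|.$$

**Theorem 1.** For every rectangle $H\subseteq H^0$ and every $x\in H\cap D$, both $\Phi(x)-\Phi_H^l(x)$ and $\Phi_H^u(x)-\Phi(x)$ lie in $[0,\,Cw(H)^2]$.

**Proof.** Fix $i$ and write $N=n_i(x)$, $t=d_i(x)$, $\xi=\underline\xi_i$. Splitting $N/t$ as $(N-\xi)/t+\xi/t$ gives

$$\frac Nt-L_i(x;q,r,s)=\frac{(N-\xi)(s-t)}{st}+\frac{\xi\,(t-q)(t-r)}{qrt}. \tag{3}$$

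(The last term is the classical remainder for linear interpolation of $\xi/t$ at $q$ and $r$.)

By (1), $0\le\xi\le N$ and $\underline\eta_i\le t\le\overline\eta_i$. Hence both terms on the right are nonnegative for $L_i^-$, and both are nonpositive for $L_i^+$.

In either case $q,r,s,t$ lie in $[\underline\eta_i,\overline\eta_i]$, so they are at least $\mu$ and differ by at most $Mw(H)$. Also $N-\xi\le Mw(H)$ and $\xi\le M$. Thus (3) has absolute value at most $(M^2/\mu^2+M^3/\mu^3)\,w(H)^2$. Multiply by $\delta_i$ and sum as in (2). ∎

## III. Pruning technique

Write $\Phi_H^l(x)=\sum_j\alpha_jx_j+\Lambda_1$ and $\Phi_H^u(x)=\sum_j\beta_jx_j+\Lambda_2$. Given numbers $LB$ and $UB$, the two pruning techniques of [1] delete the points $x\in H$ such that

$$\alpha_jx_j+\sum_{h\ne j}\min\{\alpha_hl_h,\alpha_hu_h\}+\Lambda_1>UB \tag{4}$$

for some $j$ with $\alpha_j\neq0$, or

$$\beta_jx_j+\sum_{h\ne j}\max\{\beta_hl_h,\beta_hu_h\}+\Lambda_2<LB \tag{5}$$

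for some $j$ with $\beta_j\ne0$. Each condition is a strict inequality in one coordinate, so what remains is a closed rectangle or is empty. In addition, a feasibility test deletes a whole rectangle if, for some row $i$,

$$\sum_j\min\{a_{ij}l_j,a_{ij}u_j\}\ge b_i. \tag{6}$$

**Theorem 2.** None of the tests (4)–(6) deletes a point $x\in H\cap\operatorname{int}D$ with $LB\le\Phi(x)\le UB$.

**Proof.** By Theorem 1, the left side of (4) is at most $\Phi_H^l(x)\le\Phi(x)\le UB$, and the left side of (5) is at least $\Phi_H^u(x)\ge\Phi(x)\ge LB$. The left side of (6) is at most $(Ax)_i$, which is less than $b_i$ because $x$ is interior and the row is nonzero. ∎

## IV. Algorithm and its convergence

### A. Branching rule

A rectangle is cut into two closed halves at the midpoint of a longest side. Ties are broken arbitrarily.

### B. Branch and bound algorithm

The following is the algorithm of [1], with the bounds (1) and the convention $\min\emptyset=+\infty$.

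**Step 1.** Fix $\epsilon\ge0$ and solve LRP on $H^0$. Put $x^0=x(H^0)$, $UB_0=\Phi(x^0)$, $LB_0=LB(H^0)$ and $Q_0=\{H^0\}$. Return $x^0$ if $UB_0-LB_0\le\epsilon$. Otherwise continue with $k=1$.

**Step 2.** Put $x^k=x^{k-1}$ and $UB_k=UB_{k-1}$, and bisect $H^{k-1}$.

**Step 3.** Apply (4) and (5) to each half, with $UB=UB_k$ and $LB=LB_{k-1}$. Apply (6) to what remains. The nonempty survivors are the *children* of $H^{k-1}$.

**Step 4.** Solve LRP on each child $H$ in turn. Discard $H$ if $LB(H)>UB_k$. Otherwise keep it, and if $\Phi(x(H))\le UB_k$, replace $x^k$ by $x(H)$ and $UB_k$ by $\Phi(x(H))$.

**Step 5.** Form $Q_k$ from $Q_{k-1}$ by replacing $H^{k-1}$ with the children that were kept.

**Step 6.** Put $LB_k=\min\{LB(H)\mid H\in Q_k\}$. Return $x^k$ if $UB_k-LB_k\le\epsilon$. Otherwise select $H^k\in Q_k$ with $LB(H^k)=LB_k$, increase $k$ by one, and repeat from Step 2.

By construction, $x^k\in D$, the value $UB_k=\Phi(x^k)$ never increases, and the selected rectangles $H^k$ are distinct nodes of a binary tree with root $H^0$.

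### C. Convergence analysis

**Theorem 3.** For every integer $\nu\ge0$, fewer than $2^{n\nu}$ indices $k$ satisfy $w(H^k)>2^{-\nu}w(H^0)$.

**Proof.** Call a side *long* if its length exceeds $2^{-\nu}w(H^0)$. Pruning never lengthens a side, so a side that has been halved $\nu$ times is not long. If $H^k$ has a long side, then so do its ancestors, and every bisection leading to $H^k$ halved a long side. Each coordinate was therefore halved at most $\nu$ times, and the coordinate of a long side of $H^k$ fewer than $\nu$ times. So $H^k$ has depth less than $n\nu$, and a binary tree has fewer than $2^{n\nu}$ such nodes. ∎

**Theorem 4.** Let GLFP satisfy the standing assumptions of Section I. Run the above algorithm with the bounds (1); under (S), this is the unchanged algorithm of [1].

(i) If the algorithm stops at index $k$, then $v\le\Phi(x^k)\le v+\epsilon$.

(ii) If it never stops, then $LB_k\to v$ and $UB_k\to v$. Every accumulation point of $\{x^k\}$ or of $\{x(H^k)\}$ is a global minimizer, and every infinite branch of the tree shrinks to a global minimizer.

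(iii) If $\epsilon>0$, it stops at an index $k<2^{n\nu}$, where $\nu$ is the least nonnegative integer with $4^{-\nu}Cw(H^0)^2\le\epsilon$. For a fixed problem this bound is $O(1+\epsilon^{-n/2})$.

**Proof.** We first show that, at every index $k$ reached,

$$\min\{LB_k,UB_k\}\le v. \tag{7}$$

Suppose not. Since $\operatorname{int}D$ is dense in the convex set $D$ and $\Phi$ is continuous on $D$, some $x\in\operatorname{int}D$ has $\Phi(x)<\min\{LB_k,UB_k\}$. In particular, $\Phi(x)$ is below every upper bound used so far.

The point $x$ lies in a member of $Q_0$. Whenever it lies in a member of $Q_j$, Theorem 1 gives $LB_j\le\Phi(x)$. If $j<k$, then in iteration $j+1$ Step 3 cannot delete $x$, by Theorem 2, and Step 4 cannot discard a child containing $x$, by Theorem 1. So $x$ lies in a member of $Q_{j+1}$. By induction $LB_k\le\Phi(x)$, a contradiction. This proves (7).

If the algorithm stops at $k$, then $\Phi(x^k)=UB_k\le\min\{LB_k,UB_k\}+\epsilon\le v+\epsilon$. Since $x^k\in D$, this proves (i).

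If it does not stop at $k$, then $LB_k<UB_k$, so (7) gives $LB_k\le v$. The point $y^k=x(H^k)\in D$ was a candidate for the incumbent when $H^k$ was created, so $UB_k\le\Phi(y^k)$. Since $\Phi^l_{H^k}(y^k)=LB_k$, Theorem 1 yields

$$LB_k\le v\le\Phi(x^k)=UB_k\le\Phi(y^k)\le LB_k+Cw(H^k)^2. \tag{8}$$

In an infinite run, $w(H^k)\to0$ by Theorem 3, so every term of (8) tends to $v$. As $D$ is closed and $\Phi$ is continuous on $D$, all accumulation points of $\{x^k\}$ and $\{y^k\}$ are global minimizers. The rectangles on an infinite branch form a nested subsequence of $\{H^k\}$. They therefore shrink to one point, which is the limit of the corresponding $y^k$. This proves (ii).

Finally, at each index where the algorithm does not stop, (8) gives $Cw(H^k)^2>\epsilon$. With $\nu$ as in (iii), this forces $w(H^k)>2^{-\nu}w(H^0)$. By Theorem 3 there are fewer than $2^{n\nu}$ such indices, which proves (iii). ∎

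## V. Numerical example

The following exact computation shows that (S) and the truncation cannot both be omitted.

**Example 1**

$$\begin{array}{ll}\min & 8\,\dfrac{x_1+x_2-1}{1+3x_1}+4\,\dfrac{x_1+x_2-1}{1+3x_2}-\dfrac{10x_1+5x_2}{1}\\[3mm] \text{s.t.} & x_1\le1,\quad x_2\le1,\quad x_1+x_2\ge1.\end{array}$$

All the standing assumptions hold, and $H^0=[0,1]^2$. Without truncation, the first two ratios have $\underline\xi_i=-1$, $\underline\eta_i=1$ and $\overline\eta_i=4$, so that $L_i^-=(n_i+d_i-3)/4$. The third ratio is reproduced exactly. Hence

$$\Phi^l_{H^0}(x)=2(4x_1+x_2-3)+(x_1+4x_2-3)-(10x_1+5x_2)=-x_1+x_2-9.$$

The unique solution of LRP is $x^0=(1,0)$, and $LB_0=UB_0=-10$. The untruncated algorithm therefore stops in Step 1. But $(1,1)$ is feasible and $\Phi(1,1)=-12$, so the returned point is not $\epsilon$-optimal for any $\epsilon\in[0,2)$. With the bounds (1), we have $\underline\xi_1=\underline\xi_2=0$ on $H^0$, and Theorem 4 applies.
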